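# A Square-Root Law for the Conservativeness of Robust Reach-Avoid Sets in Convex Linear-Gaussian Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We quantify the loss incurred when stochastic reach-avoid level-sets are underapproximated by robust reach-avoid sets. We consider linear systems with Gaussian disturbances, convex constraints, horizon $N$, and a fixed probability level $\beta\in(1/2,1)$. The loss is a factor in the noise amplitude, in the worst case over systems of all dimensions, with the disturbance set allowed to depend on the initial state. The best convex per-step disturbance set loses a factor of order exactly $\sqrt{N\log N}$. Our main result is that coupling the disturbances across time cannot remove this loss. Arbitrary convex sets of disturbance sequences lose a factor of order at least $\sqrt{N/\log N}$, and at most $\sqrt N$. The upper bounds are existence results, and the lower bound for sequences uses systems of very large dimension.

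## I. Introduction

Stochastic reach-avoid analysis asks from which states a controller can reach a target, while staying safe, with a prescribed probability. Dynamic programming answers this question [1], but gridding restricts it to small dimensions. A common alternative is to choose a likely set of disturbances and require success against all of them [2].

Gleason, Vinod, and Oishi [3] combined this idea with the set recursion of Bertsekas and Rhodes [4]. They showed that any per-step disturbance set of probability $\beta^{1/N}$ yields an underapproximation, chose an ellipsoid for Gaussian noise, and left the reduction of conservativeness open. Later work took unions over several disturbance sets [5] and proved convexity of the level-sets [6]. These results do not bound the loss of the best disturbance set.

Without feedback, a convex set of whole disturbance sequences loses nothing, because the sequences on which a fixed input succeeds form a convex set. Under nonlinear feedback this success set need not be convex. Recent results suggest that the cost might still be a universal constant. Subgaussian vectors are dominated in convex order by a constant multiple of a Gaussian vector [7], [8], and a bounded number of Minkowski sums of a set of large Gaussian measure contains a large convex set [9]. Those results, however, do not respect the order in which disturbances are observed.

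We show that this order costs a factor $N^{1/2+o(1)}$. Let $\kappa_{\rm step}$ and $\kappa_{\rm seq}$ be the worst-case losses, defined in Section II, for convex per-step sets and convex sets of sequences. For convex linear-Gaussian problems and fixed $\beta\in(1/2,1)$,

$$\kappa_{\rm step}(N)\asymp\sqrt{N\log N},\qquad \sqrt{N/\log N}\lesssim\kappa_{\rm seq}(N)\lesssim\sqrt N, \tag{1}$$

with constants depending only on $\beta$. The contributions are: a) a dimension-free converse to the underapproximation theorem of [3], b) a lower bound showing that no convex set of sequences improves its worst-case order by more than a factor $\log N$, and c) the exact loss of the ellipsoid of [3], which grows with the state dimension. A factor $\sqrt{\log N}$ in $\kappa_{\rm seq}$ remains undetermined.

Section II formulates the problems. Section III proves the upper bounds, and Section IV proves the main lower bound. Section V gives examples that complete (1), and Section VI concludes.

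## II. Problem Statement

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for standard Gaussian measure, $\Phi$ for the standard normal distribution function, and $[m]=\{1,\dots,m\}$. Minkowski sum and difference are $\oplus$ and $\ominus$. Relative entropy and mutual information are $D(\cdot\|\cdot)$ and $I(\cdot\,;\cdot)$. A random vector $X$ is *subgaussian* if $\mathbb E e^{\langle a,X\rangle}\le e^{|a|^2/2}$ for all $a$. We fix $\beta\in(1/2,1)$ and put $r=\Phi^{-1}(\beta)>0$.

A map between sequences is *causal* if its output up to time $k$ depends only on its input up to time $k$. A random sequence $G$ is *generated causally* from $X$ if it is drawn given $X$ with fresh randomness, and the conditional law of $G_{\le k}$ depends only on $X_{\le k}$.

Every nonempty finite set $\mathcal X$ of sequences has a *causal retraction*, that is, a causal map into $\mathcal X$ that fixes $\mathcal X$. It copies its input while the input is a prefix of an element of $\mathcal X$. Afterwards it follows a preassigned element extending the last such prefix.

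### A. System formulation

Consider

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathcal U, \tag{2}$$

where $\mathcal U$ is nonempty, compact, and convex. The safe set $\mathcal K$ and the target set $\mathcal T$ are closed and convex. A trajectory *succeeds* if $x_k\in\mathcal K$ for $k<N$ and $x_N\in\mathcal T$. Given $x_0$, a *policy* is a sequence of Borel maps $u_k(w_{<k})\in\mathcal U$. This is equivalent to feedback from the state history.

### B. Robust reach-avoid sets

For $\mathcal S\subseteq\mathbb R^{nN}$, let $\mathcal D(\mathcal S)$ be the set of initial states from which some policy succeeds for every $w\in\mathcal S$. For a product set, $\mathcal D(\mathcal E^N)=\mathcal D_N$ is given by the Lagrangian recursion [3], [4]

$$\mathcal D_0=\mathcal T,\qquad \mathcal D_k=\{x\in\mathcal K:(Ax+B\mathcal U)\cap(\mathcal D_{k-1}\ominus\mathcal E)\ne\emptyset\}.$$

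### C. Stochastic reach-avoid level-sets

Under $\mathbb P_\sigma$, the $w_k$ are independent with law $\mathcal N(0,\sigma^2\Sigma)$, where $\Sigma\succ0$. The nominal system has $\sigma=1$. Let $\mathcal L_\sigma(\beta)$ be the set of initial states whose optimal success probability under $\mathbb P_\sigma$ is at least $\beta$. If $\mathbb P_1(\mathcal S)\ge\beta$, then $\mathcal D(\mathcal S)\subseteq\mathcal L_1(\beta)$.

We use the following standard facts about Gaussian measure.

- **(G1)** A closed convex set $K$ with $\gamma(K)\ge\Phi(s)$, $s\ge0$, contains the centered ball of radius $s$, by separation. If $s>0$, Gaussian isoperimetry [10] then gives $\gamma((1+t/s)K)\ge\Phi(t)$ for $t\ge0$.
- **(G2)** The function $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets [11].
- **(G3)** If $\gamma(S)>0$ and $G\sim\gamma$, there is a triangular, hence causal, Borel map $\Theta$ with $\Theta(G)\in S$ almost surely and $\mathbb E|\Theta(G)-G|^2\le2\ln(1/\gamma(S))$ [12], [13].
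- **(G4)** If $Z\sim\gamma$ is independent of $H$ and $\rho\in[0,1]$, then $D(\rho H+\sqrt{1-\rho^2}Z\,\|\,\gamma)\le\rho^2D(H\|\gamma)$ [10].

### D. Problem statements

Let $\kappa_{\rm seq}(N)$ be the infimum of the $\sigma>0$ with the following property. For every system (2), in any state and input dimension, and every $x_0\in\mathcal L_\sigma(\beta)$, there is a closed convex $\mathcal S$ with $\mathbb P_1(\mathcal S)\ge\beta$ and $x_0\in\mathcal D(\mathcal S)$. Taking the union over all such $\mathcal S$, the property reads

$$\mathcal L_\sigma(\beta)\subseteq\bigcup_{\mathcal S}\mathcal D(\mathcal S)\subseteq\mathcal L_1(\beta).$$

Define $\kappa_{\rm step}(N)$ in the same way, with the restriction $\mathcal S=\mathcal E^N$.

**Problem 1.** Determine the order of $\kappa_{\rm step}(N)$, and in particular whether it is finite.

**Problem 2.** Determine the growth exponent of $\kappa_{\rm seq}(N)$.

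## III. Disturbance Sets with Dimension-Free Conservativeness

In this section we convert a stochastic policy into a robust one. After a change of state coordinates, $\Sigma=I$. Fix $x_0\in\mathcal L_\sigma(\beta)$ and put $d=nN$. Let $\mathcal C\subseteq\mathcal U^N\times\mathbb R^d$ be the closed convex set of pairs $(u,g)$ for which the trajectory with inputs $u$ and disturbances $\sigma g$ succeeds.

### A. Robustness of the optimal stochastic policy

**Proposition 1.** *There is a policy $u^*$ such that $\{g:(u^*(g),g)\in\mathcal C\}$ has Gaussian measure at least $\beta$ and contains every $g$ with $|g|\le r$.*

*Proof.* The value functions [1] satisfy $V_N=\mathbf 1_{\mathcal T}$ and

$$V_k(x)=\mathbf 1_{\mathcal K}(x)\max_{u\in\mathcal U}\bar V_{k+1}(Ax+Bu),\qquad \bar V_{k+1}(z)=\int V_{k+1}(z+\sigma g)\,d\gamma(g).$$

Each $\bar V_{k+1}$ is continuous, so Borel maximizers exist. They define an optimal policy $u^*$.

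We claim that $\mathcal H_k=\{(x,s)\in\mathbb R^{n+1}:V_k(x)\ge\Phi(s)\}$ is closed and convex. This holds for $\mathcal H_N=\mathcal T\times\mathbb R$. Assume it for $k+1$, and let $M_z=\{(g,s):(z+\sigma g,s)\in\mathcal H_{k+1}\}$. Then $\gamma(M_z)=\bar V_{k+1}(z)$. By (G2), the closed set $\{(z,s):\bar V_{k+1}(z)\ge\Phi(s)\}$ is convex. The assumptions on $\mathcal U$ and $\mathcal K$ give the claim for $k$.

Let $|g|\le r$, $s_0=r$, and $s_{k+1}=(s_k^2-|g_k|^2)^{1/2}$. If $V_k(x_k)\ge\Phi(s_k)$, then $\gamma(M_z)\ge\Phi(s_k)$ at $z=Ax_k+Bu_k^*$. By (G1), $(g_k,s_{k+1})\in M_z$, so $V_{k+1}(x_{k+1})\ge\Phi(s_{k+1})$. Hence every $V_k(x_k)$ is positive, and the trajectory succeeds. ∎

### B. Causal simulation of Gaussian disturbances

For a finitely valued random vector $\psi$ and an independent $Z\sim\gamma$, define

$$I_\psi(s)=I(\psi;s\psi+Z),\qquad e_\psi(s)=\mathbb E\big|\psi-\mathbb E[\psi\mid s\psi+Z]\big|^2 .$$

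The function $e_\psi$ is nonincreasing, and $I_\psi'(s)=s\,e_\psi(s)$ [14]. Hence $e_\psi(s)\le 2I_\psi(s)/s^2$, and

$$\mathcal I(\psi):=\int_0^\infty I_\psi(s)\,s^{-2}\,ds=\int_0^\infty e_\psi(s)\,ds .$$

The next lemma is a known form of the majorizing measure theorem [7], [15], [16]. We include a proof, whose second part follows Zadik [15].

**Lemma 1.** *(a) If $X$ is subgaussian and jointly distributed with $\psi$, then $\mathbb E\langle\psi,X\rangle\le8\,\mathcal I(\psi)$. (b) There is a coupling of $\psi$ with $H\sim\gamma$ such that $\mathbb E\langle\psi,H\rangle\ge\mathcal I(\psi)/2$.*

*Proof.* (a) Let $W$ be an independent Brownian motion. For $j\in\mathbb Z$, put $Y_j=4^j\psi+W(4^j)$ and $\psi_j=\mathbb E[\psi\mid Y_j]$. The observation $Y_{j+1}$ is sufficient for $\psi$ in the pair $(Y_j,Y_{j+1})$. The variational formula for relative entropy gives $\mathbb E|\mathbb E[X\mid Y]|^2\le2I(X;Y)$ for every $Y$. By Cauchy–Schwarz and data processing,

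$$\mathbb E\langle\psi_{j+1}-\psi_j,X\rangle\le\sqrt{2e_\psi(2^j)I_\psi(2^{j+1})}\le2^{1-j}I_\psi(2^{j+1})\le8\int_{2^{j+1}}^{2^{j+2}}\frac{I_\psi(s)}{s^2}\,ds .$$

Sum over $j$. We have $\psi_j\to\psi$ in $L^2$ as $j\to\infty$, and $\mathbb E\langle\psi_j,X\rangle\to0$ as $j\to-\infty$.

(b) Let $\psi$ take distinct values $a_i$ with probabilities $p_i>0$. The function

$$b\mapsto\mathbb E\max_i(\langle a_i,Z\rangle-b_i)+\sum_ip_ib_i$$

is differentiable, invariant under a common shift of the $b_i$, and at least $\sum_ip_i(b_i-\min b)$. It therefore has a minimizer $b$, at which the maximizing index has law $(p_i)$. This defines a coupling for which $\mathbb E\langle\psi,H\rangle$ equals the minimum value.

With $Z$ independent of $\psi$, set

$$\Xi(s)=\mathbb E\max_i\Big(\langle a_i,Z\rangle-b_i-\tfrac s2|a_i-\psi|^2\Big)+\sum_ip_ib_i .$$

Choosing $a_i=\psi$ shows that $\Xi\ge0$. The maximizer $\hat\psi_s$ is a function of $s\psi+Z$, so $-\Xi'(s)=\frac12\mathbb E|\hat\psi_s-\psi|^2\ge\frac12e_\psi(s)$. Integration gives $\Xi(0)\ge\mathcal I(\psi)/2$. ∎

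Put $\kappa_0=16e\sqrt N$.

**Proposition 2.** *Let $X=(X_0,\dots,X_{N-1})$ be finitely valued, with each $X_k$ subgaussian and with arbitrary dependence across time. Some $G\sim\gamma$ generated causally from $X$ satisfies $\mathbb E|\mathbb E[G\mid X]-X/\kappa_0|\le1$.*

*Proof.* The attainable means $\mathbb E[G\mid X]$ form a convex subset of the finite-dimensional space of causal functions of $X$. We show that $X/\kappa_0$ lies in its closure. By separation, it suffices to find, for each causal $\phi=\phi(X)$, a $G$ with $\mathbb E\langle\phi,G\rangle\ge\mathbb E\langle\phi,X\rangle/\kappa_0$.

Let $\rho=N^{-1/2}$. Given $G_{<k}$, apply Lemma 1(b) to the conditional law of $\phi_k$, selecting the minimizer measurably. Draw $H_k$ from this coupling given $(\phi_k,G_{<k})$, and set $G_k=\rho H_k+\sqrt{1-\rho^2}Z_k$ with a fresh $Z_k\sim\gamma$. Then $G\sim\gamma$ is generated causally, and

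$$\mathbb E\langle\phi_k,G_k\rangle\ge\frac\rho2\int_0^\infty I(X;s\phi_k+Z\mid G_{<k})\,s^{-2}\,ds .$$

Let $Y=s\phi_k+Z$. Given $G_{<j}$, both $G_j$ and $H_j$ have law $\gamma$. Hence (G4) and data processing give

$$I(G_j;Y\mid G_{<j})\le\rho^2I(H_j;Y\mid G_{<j})\le\rho^2I(X;Y\mid G_{<j}).$$

Since $Y$ and $G$ are independent given $X$, the left side equals $I(X;Y\mid G_{<j})-I(X;Y\mid G_{\le j})$. Thus

$$I(X;Y\mid G_{<k})\ge(1-1/N)^kI(X;Y)\ge I_{\phi_k}(s)/e.$$

Lemma 1(a) now gives $\mathbb E\langle\phi_k,G_k\rangle\ge\mathbb E\langle\phi_k,X_k\rangle/\kappa_0$. Sum over $k$. ∎

### C. Construction of the disturbance sets

Partition the times $0,\dots,N-1$ into groups $J$, and put $\theta=r/(r+106)$. The separation argument below is in the spirit of Talagrand's in [9, Sec. 5].

**Proposition 3.** *There are compact symmetric convex sets $K_J\subset\mathbb R^{n|J|}$ with $\gamma(K_J)\ge0.9$ such that $x_0\in\mathcal D\big(\frac{\sigma\theta}{2\kappa_0}\prod_JK_J\big)$.*

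*Proof.* Take a centered cube of Gaussian measure at least $0.95$ with vertices in $d^{-1/2}\mathbb Z^d$. Let $\Lambda$ be its set of lattice points, and let $q$ be coordinatewise rounding to $\Lambda$. On the cube, $|q(g)-g|\le1/2$.

A *corrected policy* is a map $(u,y):\Lambda\to\mathcal C$ in which $y$ is causal and $u_k(\xi)$ depends only on $\xi_{<k}$. Its defect is $\delta(\xi)=|y(\xi)-\xi/\kappa_0|$. Let $\mathcal F$ be the cone of functions $F(g)=\sum_JF_J(g_J)$, where each $F_J$ is convex, even, $\gamma$-integrable, and zero at the origin. We claim that every probability law $\nu$ on $\Lambda$ admits a corrected policy and an $F\in\mathcal F$ with

$$\mathbb E_\nu[\delta-F]+\mathbb E_\gamma F\le4.4. \tag{3}$$

If $\mathbb E_\nu F>\mathbb E_\gamma F$ for some $F$, use a large multiple of it. Otherwise, testing $F(g)=\cosh\langle a,g_k\rangle-1$ shows that a vector $X$ with the symmetrized law of $\nu$ satisfies the hypotheses of Proposition 2. Take the resulting $G$, and take $\Theta$ from (G3) for the success set of $u^*$. On the support of $X$, define

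$$(u,y)(\xi)=\mathbb E\big[(u^*(\Theta(G)),\Theta(G))\mid X=\xi\big]\in\mathcal C .$$

Extend this map to $\Lambda$ by a causal retraction. The result is a corrected policy with $\mathbb E\,\delta(X)\le1+\sqrt{2\ln2}\le2.2$. Since $\nu$ is at most twice the law of $X$, (3) holds with $F=0$.

The left side of (3) is convex in $(u,y,F)$, and $\Lambda$ is finite. By the minimax theorem, one choice satisfies $\delta-F+\mathbb E_\gamma F\le5$ on all of $\Lambda$. Evaluation at the origin gives $\mathbb E_\gamma F\le5$.

Let $K_J$ be the intersection of $\{F_J\le20\,\mathbb E_\gamma F_J\}$ with the projection of the cube. Since $F_J\ge0$, Markov's inequality gives $\gamma(K_J)\ge0.9$. By (G1), $K_J$ contains the unit ball. If $g\in\frac12\prod_JK_J$, it follows that $q(g)\in\prod_JK_J$, so $\delta(q(g))\le105$. Therefore the causal map

$$v(g)=-\tfrac r{106}\big(y(q(g))-g/\kappa_0\big)$$

satisfies $|v(g)|\le r$ there. By Proposition 1 and convexity,

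$$\theta\,(u,y)(q(g))+(1-\theta)\big(u^*(v(g)),v(g)\big)\in\mathcal C .$$

The second component equals $\theta g/\kappa_0$. The first component is the required Borel policy. ∎

**Theorem 1.** *Let $C_\beta=32e(r+106)/r$ and $x_0\in\mathcal L_\sigma(\beta)$.*

*(a) If $\sigma\ge C_\beta\sqrt N\,\big(1+\sqrt{2\ln(N^2/(1-\beta))}\big)$, there is a compact convex $\mathcal E\subset\mathbb R^n$ with $\mathbb P_1(\mathcal E^N)\ge\beta$ and $x_0\in\mathcal D(\mathcal E^N)$.*

*(b) If $\sigma\ge C_\beta(1+r)\sqrt N$, there is a compact convex $\mathcal S\subset\mathbb R^{nN}$ with $\mathbb P_1(\mathcal S)\ge\beta$ and $x_0\in\mathcal D(\mathcal S)$.*

*Proof.* By (G1), $\gamma((1+t)K_J)\ge\Phi(t)$. For (b), apply Proposition 3 with a single group, and take $\mathcal S=(1+r)K_J$.

For (a), use singleton groups, $t=\sqrt{2\ln(N^2/(1-\beta))}$, and $\mathcal E=(1+t)\bigcap_kK_{\{k\}}$. Then

$$\gamma(\mathcal E)\ge1-Ne^{-t^2/2}=1-(1-\beta)/N\ge\beta^{1/N}. \qquad∎$$

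Theorem 1 gives the upper bounds for Problems 1 and 2.

## IV. Conservativeness of Arbitrary Convex Disturbance Sets

We now prove the main result, which completes the solution of Problem 2.

**Theorem 2.** *Let $T=N-1\ge100$ and*

$$0<\sigma\le\frac r{161(1+r)}\sqrt{\frac T{\ln T}}. \tag{4}$$

*There is a system (2) with orthogonal $A$, $\mathcal K=\mathbb R^n$, a simplex $\mathcal U$, and a polyhedron $\mathcal T$, such that $0\in\mathcal L_\sigma(\beta)$ but $0\notin\mathcal D(\mathcal S)$ for every closed convex $\mathcal S$ with $\mathbb P_1(\mathcal S)\ge\beta$.*

We construct a random sequence $X$ that no large convex set can avoid. A robust controller would have to generate causally a sequence that looks Gaussian and is biased toward $X$. This bias reveals information about hidden signs, and each round converts revealed information into more information. The resulting exponential growth limits the bias.

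As in classical lower bounds for online algorithms [17], only a random part of each round remains relevant, and that part is chosen after the controller has acted.

### A. A disturbance that convex sets cannot avoid

Put $\lambda=\sqrt{\ln T/T}\le1/4$. We choose large integers $M$, $p$, $m$, in this order, with $T\mid M$ and $M\mid m$. Set $m_{T-1}=m$ and $m_t=m_{t+1}^p/M$ for $0\le t<T-1$. Let $P_t=[m_t]^p$ for $t<T$, and $P_T=[M]\times[m]$. For each $t<T$, fix an identification of $P_{t+1}$ with $[M]\times[m_t]$.

A *line* in $P_t$ is obtained by fixing all coordinates but one, called its *direction*. We write $L(a)$ for the point of $L$ whose free coordinate is $a$. Round $t$ consists of the following independent uniform draws:

- $p$ *mask lines* $R_1,\dots,R_p$, among the lines of direction 1;
- $M$ *surviving lines* $L_1,\dots,L_M$, among all lines, with directions $j_1,\dots,j_M$.

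The first $M/T$ surviving lines are called *new*, and the others *old*.

A round is *regular* if its $p+M$ lines are pairwise disjoint, the $j_l$ are distinct and different from 1, and the $L_l$ have distinct first coordinates. A round is irregular with probability at most $M^2/p+o(1)$ as $m\to\infty$. We may therefore assume that the event $\mathrm{Reg}$, that all rounds are regular, has probability at least $3/4$. We may also assume that the mask lines cover at most half of $P_t$.

Let $f_0(i)$, $i\in P_0$, be independent uniform signs. In round $t$, define

$$\mu_t(i)=\prod_{j=1}^pf_t(R_j(i_j)),\qquad X_t(i)=\begin{cases}0,&i\text{ on a mask line},\\ f_t(i)\mu_t(i),&\text{otherwise}.\end{cases}$$

For $i=L_l(a)$, define

$$f_{t+1}(l,a)=\begin{cases}f_t(i)\mu_t(i),&L_l\text{ new},\\ f_t(i),&L_l\text{ old}.\end{cases}$$

Note that $X_{\le t}$ does not depend on the surviving lines of round $t$.

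**Lemma 2.** *Fix all lines so that $\mathrm{Reg}$ holds. The nonzero coordinates of $X=(X_0,\dots,X_{T-1})$ split into two families, each consisting of independent uniform signs.*

*Proof.* Identify monomials in the signs $f_0$ with vectors over $\mathbb F_2$, written additively. Linearly independent monomials are independent uniform signs. Let $\mathcal V_t$ be the span of the $f_t(i)$, and assume inductively that they form a basis of it.

Let $Q$ be the union of the surviving lines of round $t$, and $Q'$ the union of the new ones. Let $\mathcal M$ be the span of the $f_t(i)$ on mask lines. Every $\mu_t(i)$ lies in $\mathcal M$. Hence the entries of $f_{t+1}$, together with

$$\mathcal A_t=\{f_t(i):i\notin Q\},$$

form a basis of $\mathcal V_t$. This continues the induction.

The vectors $\mu_t(i)$, $i\in Q$, are linearly independent. Indeed, suppose a nonempty subfamily sums to zero. The term with $j=1$ is constant on each $L_l$ and differs between lines, so the subfamily has an even number of points on each line. The terms from fixed coordinates then cancel. What remains is a nonempty sum of distinct basis vectors $f_t(R_{j_l}(a))$, a contradiction.

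Now consider

$$\mathcal B_t=\{f_t(i):i\in Q'\}\cup\{X_t(i):i\notin Q',\ i\text{ not on a mask line}\}.$$

Modulo $\mathcal V_{t+1}$, its member indexed by $i\in Q$ equals $\mu_t(i)\in\mathcal M$. Its other members are independent modulo $\mathcal V_{t+1}+\mathcal M$. Thus $\mathcal B_t$, like $\mathcal A_t$, is independent in $\mathcal V_t/\mathcal V_{t+1}$. It follows that both $\bigcup_t\mathcal B_t$ and $\bigcup_t\mathcal A_t\cup\{f_T(i)\}_{i\in P_T}$ are independent families.

Each nonzero $X_t(i)$ with $i\notin Q'$ is a member of $\mathcal B_t$. Each $X_t(i)$ with $i\in Q'$ is an entry of $f_{t+1}$, and it is passed on unchanged while it lies on old lines. It therefore ends as an entry of $f_T$, or as a member $f_s(\cdot)$ of $\mathcal A_s$ or $\mathcal B_s$ with $s>t$. Distinct coordinates of $X$ are assigned distinct members in this way. ∎

### B. A test that limits causal bias

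Write $\operatorname{avg}$ for the average over an index set. Take $g=(g_0,\dots,g_{T-1})$ with $g_t\in\mathbb R^{P_t}$, regular rounds, and arbitrary signs $h_{t,l}$. Define $y_t\in\mathbb R^{P_t}$ by $y_0=0$ and, for $i=L_l(a)$,

$$y_{t+1}(l,a)=\begin{cases}h_{t,l}\,g_t(i),&L_l\text{ new},\\ y_t(i)+\lambda h_{t,l}\,g_t(i)\,y_t(R_{j_l}(a)),&L_l\text{ old}.\end{cases} \tag{5}$$

With suitable signs, $y_t$ will be an estimate of $f_t$. Let $\mathcal G$ be the bounded open set of those $g$ for which

$$\operatorname{avg}g_t^2<4\quad(t<T),\qquad\operatorname{avg}y_t^2<4T\quad(t\le T).$$

The bound on $y_t$ is required for every choice of regular rounds and signs before time $t$.

**Lemma 3.** *For fixed $T,M,p$, we have $\gamma(\mathcal G)\to1$ as $m\to\infty$.*

*Proof.* Fix the rounds and signs, and let $g\sim\gamma$. By regularity, different entries in (5) use disjoint sets of entries of $y_t$ and $g_t$. By induction, the entries of each $y_t$ are independent and centered, with variance at most $(1+\lambda^2)^T\le T$. Their moments of each order are bounded independently of $m$.

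Since $|P_t|\ge m$, the moment inequality for independent sums shows that each defining inequality fails with probability $O(m^{-k})$, for every fixed $k$. The number of choices of rounds and signs is bounded by a polynomial in $m$. A union bound finishes the proof. ∎

**Lemma 4.** *Let $M$ and $p$ be sufficiently large in terms of $T$. Let $G$ be any $\mathcal G$-valued sequence generated causally from $X$, and put $\varepsilon_t=\operatorname{avg}_iG_t(i)X_t(i)$. Then*

$$\mathbb P\Big(\mathrm{Reg}\ \text{ and }\ \sum_t\varepsilon_t>3+7\sqrt{T\ln T}\Big)\le\frac1{4T}.$$

*Proof.* Evaluate (5) at $g=G$ with the actual lines. On new lines take $h_{t,l}=\operatorname{sign}\varepsilon_t$, with $\operatorname{sign}0=1$. On old lines take

$$h_{t,l}=\prod_{j\ne j_l}f_t(R_j(i_j)),$$

which is the same for all $i\in L_l$. Put

$$\pi(i)=y_t(i)f_t(i),\qquad b(i)=G_t(i)X_t(i),\qquad\rho_t=\operatorname{avg}\pi .$$

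If the earlier rounds are regular, then $\operatorname{avg}\pi^2\le4T$, $\operatorname{avg}b^2\le4$, and $|\varepsilon_t|\le2$. If round $t$ is also regular, multiplying (5) by $f_{t+1}$ gives $\rho_{t+1}=\frac1M\sum_lZ_l$, where

$$Z_l=\begin{cases}\operatorname{sign}(\varepsilon_t)\operatorname{avg}_{i\in L_l}b(i),&L_l\text{ new},\\ \operatorname{avg}_{i\in L_l}\big[\pi(i)+\lambda b(i)\,\pi(R_{j_l}(i_{j_l}))\big],&L_l\text{ old}.\end{cases}$$

We estimate these variables without conditioning on the regularity of round $t$. Condition on $f_0$, on regular earlier rounds, and on $G_{<t}$. This fixes $\pi$. By causality, the mask lines are still independent and uniform. For uniform $i$, the points $R_j(i_j)$ are therefore independent and uniform in $P_t$. With $\bar\pi(i)=\frac1p\sum_j\pi(R_j(i_j))$, we obtain $\mathbb E\operatorname{avg}(\bar\pi-\rho_t)^2\le4T/p$. Cauchy–Schwarz then gives, however $b$ depends on the mask lines,

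$$\mathbb E\,|\operatorname{avg}(b\bar\pi)-\varepsilon_t\rho_t|\le4\sqrt{T/p}. \tag{6}$$

Condition further on the mask lines and on $G_t$. By causality, the surviving lines are still independent and uniform. The $Z_l$ are then independent, with mean $|\varepsilon_t|$ for new lines and $\rho_t+\lambda\operatorname{avg}(b\bar\pi)$ for old lines. For an old line,

$$Z_l^2\le2\operatorname{avg}_{L_l}\pi^2+2\lambda^2\big(\operatorname{avg}_{L_l}b^2\big)\big(\operatorname{avg}_{R_{j_l}}\pi^2\big).$$

Averaging first over the position of $L_l$ and then over the mask lines gives $\mathbb EZ_l^2\le8T+32\lambda^2T\le10T$. For a new line, $\mathbb EZ_l^2\le4$. Together with (6), this shows that on $\mathrm{Reg}$

$$\rho_{t+1}=\Big(1-\frac1T\Big)(1+\lambda\varepsilon_t)\rho_t+\frac{|\varepsilon_t|}T+\Delta_t,\qquad\mathbb E\big[\mathbf 1_{\rm Reg}|\Delta_t|\big]\le\sqrt{\frac{10T}M}+\sqrt{\frac Tp}. \tag{7}$$

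Choose $M$ and $p$ so large that $\mathbb P(\mathrm{Reg},\ \sum_t|\Delta_t|>2^{-T})\le1/(4T)$.

Suppose that $\mathrm{Reg}$ holds and $\sum_t|\Delta_t|\le2^{-T}$. The multipliers in (7) lie in $(0,3/2]$, so the errors change $\rho_T$ by at most 1. Also $\rho_0=0$ and $\rho_T\le2\sqrt T$.

Let $s$ be the first index with $|\varepsilon_s|\ge1/T$. If there is none, then $\sum_t\varepsilon_t\le1$. Otherwise, keeping only the source term at time $s$ in (7) gives

$$\frac1{eT^2}\prod_{t>s}(1+\lambda\varepsilon_t)\le2\sqrt T+1 .$$

The product is thus at most $T^3$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\lambda\sum_{t>s}\varepsilon_t\le3\ln T+4\lambda^2T=7\ln T .$$

The terms with $t\le s$ contribute at most 3. ∎

### C. The control system

*Proof of Theorem 2.* By Lemma 3, take $m$ with $\gamma(\mathcal G)>\beta$. Since $\mathcal G$ is open, there is a mesh $\eta\le1/T$ such that a standard Gaussian sequence, rounded coordinatewise to $\eta\mathbb Z$, lies in $\mathcal G$ with probability greater than $\beta$. Let $\mathcal Z$ be the finite set of lattice points in $\mathcal G$, and let $\mathcal U$ be the simplex of probability vectors on $\mathcal Z$.

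The state consists of $N$ registers, each with a disturbance part in $\mathbb R^{|P_0|}$ and an input part in $\mathbb R^{\mathcal Z}$. The matrix $A$ shifts the registers cyclically, and $B$ adds $u_k$ to the input part of the first register. Call the component of $w_k$ in the disturbance part of the first register *main*, and all its other components *auxiliary*. For $t<T$, let $v_t\in\mathbb R^{P_t}$ consist of the first $|P_t|$ main coordinates of $w_t$.

If $x_0=0$ and the auxiliary components vanish, then $x_N$ lists all inputs and main components. Let $\mathcal T_0$ be the polyhedron defined by the following conditions on this list:

1. for each $t<T$, the vectors $u_{t+1}$ and $u_T$ have the same marginal on $g_{\le t}$;
2. $\big\|\sum_{g\in\mathcal Z}u_T(g)\,g-v\big\|_\infty\le\eta$.

*A stochastic policy.* Let $u_{t+1}$ be a point mass at an element of $\mathcal Z$ that extends the rounded $v_{\le t}$, whenever there is one. If $v\sim\gamma$ and the auxiliary components vanish, this policy reaches $\mathcal T_0$ with probability greater than $\beta$.

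*An obstruction.* Apply instead the disturbance with $v=16\lambda X$ and all other coordinates zero. We claim that under every policy, the event $E=\mathrm{Reg}\cap\{x_N\in\mathcal T_0\}$ has probability less than $1/2$.

Suppose otherwise. For successful values of $X$, draw $G$ from $u_T$. Condition 1 makes this rule causal, because $u_{t+1}$ depends only on $X_{\le t}$. Extend the rule to all values of $X$ by a causal retraction. At least half of the entries of $X_t$ are signs, so condition 2 gives $\mathbb E[\varepsilon_t\mid X]\ge8\lambda-\eta$ for successful $X$. By Lemma 4 and $|\varepsilon_t|\le2$,

$$\mathbb P(E)\big(8\sqrt{T\ln T}-1\big)\le\mathbb E\Big[\mathbf 1_E\sum_t\varepsilon_t\Big]\le\mathbb P(E)\big(3+7\sqrt{T\ln T}\big)+\tfrac12 .$$

This implies $\sqrt{T\ln T}\le5$, a contradiction.

*Nondegenerate noise.* Since $X$ takes finitely many values, policies restricted to these disturbances form a compact set. The claim therefore persists for $\mathcal T=\mathcal T_0\oplus[-\zeta,\zeta]^n$ when $\zeta>0$ is small. Choose a diagonal $\Sigma$ so that, under $\mathbb P_\sigma$, the main coordinates have variance 1 and the auxiliary ones have a sufficiently small positive variance. The stochastic policy then reaches $\mathcal T$ with probability at least $\beta$, so $0\in\mathcal L_\sigma(\beta)$.

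*Convex sets.* Let $\mathcal S$ be closed and convex with $\mathbb P_1(\mathcal S)\ge\beta$. Use coordinates in which $\mathbb P_1=\gamma$, and let $\|\cdot\|_{\mathcal S}$ be the gauge of $\mathcal S$. In these coordinates the disturbance above is $16\lambda\sigma X$, padded with zeros. By (G1), $\mathbb E\|Z\|_{\mathcal S}\le1+1/r$ for $Z\sim\gamma$.

A vector of independent signs on a subset of the coordinates has the law of $\sqrt{\pi/2}\,\mathbb E[Z\mid\text{signs of }Z\text{ on that subset}]$. For regular lines, Lemma 2, Jensen's inequality, and (4) give

$$\mathbb E\big[\|16\lambda\sigma X\|_{\mathcal S}\mid\text{lines}\big]\le16\lambda\sigma\sqrt{2\pi}\,(1+1/r)\le\tfrac14 .$$

Hence $\mathrm{Reg}$ holds and the disturbance lies in $\mathcal S$ with probability at least $9/16$. A policy that succeeded on all of $\mathcal S$ would contradict the claim. ∎

The construction also shows how far the convexity theorem of [9] is from having a causal version.

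**Corollary 1.** *For $N\ge101$, there are $n$ and $S\subset\mathbb R^{nN}$ with $\gamma(S)\ge\beta$ and the following property. Let $K$ be closed and convex with $\gamma(K)\ge\beta$. If causal Borel maps $\Psi_1,\dots,\Psi_k$ send $K$ into $S$ and sum to the identity on $K$, then $k$ exceeds the right side of (4).*

*Proof.* Use coordinates in which $\mathbb P_\sigma=\gamma$, and let $S$ be the success set of the stochastic policy $u$ above. It does not depend on $\sigma$. By convexity, the policy $g\mapsto\frac1k\sum_ju(\Psi_j(kg))$ succeeds on $K/k$. For $\sigma=k$, this set has nominal probability at least $\beta$, so (4) must fail. ∎

## V. Examples

### A. Integrator with a half-space target

Let $A=\Sigma=I_n$, $B=0$, $\mathcal K=\mathbb R^n$, and $\mathcal T=\{x:x^{(1)}\le\sigma r\sqrt N\}$. Then $0\in\mathcal L_\sigma(\beta)$. Moreover, $0\in\mathcal D(\mathcal E^N)$ exactly when $\mathcal E\subseteq\{w:w^{(1)}\le\sigma r/\sqrt N\}$. Hence

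$$\kappa_{\rm step}(N)\ge\frac{\sqrt N\,\Phi^{-1}(\beta^{1/N})}r=\frac{(1+o(1))\sqrt{2N\ln N}}r .$$

With Theorem 1(a), this solves Problem 1.

For $\Sigma=I$, the ellipsoid of [3] is the ball whose squared radius $R^2$ is the $\beta^{1/N}$-quantile of $\chi^2(n)$. In this example it requires $\sigma\ge R\sqrt N/r$. Proposition 1 shows that this noise level suffices for every system (2). The loss of the ellipsoid is therefore exactly $R\sqrt N/r$, which is of order $\sqrt{N(n+\log N)}$.

### B. Dependence on the initial state

A dimension-free bound must let the disturbance set depend on $x_0$. Take $N=1$, the same dynamics, and the nonnegative orthant as target. A state with one coordinate equal to $\sigma(r+1)$ and all others sufficiently large belongs to $\mathcal L_\sigma(\beta)$. A single $\mathcal E$ serving all these states lies in $[-\sigma(r+1),\infty)^n$. This requires $\Phi(\sigma(r+1))^n\ge\beta$, which fails for fixed $\sigma$ and large $n$.

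## VI. Conclusion

For convex linear-Gaussian problems at a fixed level $\beta\in(1/2,1)$, robust reach-avoid sets with convex disturbance sets lose a worst-case factor $N^{1/2+o(1)}$ in noise amplitude. The Lagrangian recursion, with a per-step set chosen for the initial state, is optimal in this worst-case sense up to a factor $O(\log N)$.

Three questions remain. The logarithmic factor in $\kappa_{\rm seq}$ is not determined. Theorem 1 does not give an efficient way to find its disturbance sets. Finally, Theorem 2 uses a dimension that grows very rapidly with $N$, so it does not determine the loss in a fixed dimension.
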